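# Most stable center locations in networks: a tight factor two and multicriteria extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-center problem is considered on an undirected network whose edge lengths are perturbed within a separable convex budget, such as a Hölder ball. Consumers use the nearest center of the perturbed network. Suppose that every consumer is a possible site. We prove that either some $p$ centers keep all consumers within distance $2r$ under all perturbations, or $p+1$ disjoint zones certify that no $p$ centers have worst-case value below $r$. For computable budgets this gives a polynomial algorithm with factor $2+\eta$. The constant 2 is best possible unless P = NP. For integer or infinite Hölder exponents, the largest stability radius attainable at service level $r$ can therefore be reached in polynomial time at level $(2+\eta)r$. For arbitrary sites the factor is 7.2. Two multicriteria variants are solved approximately with additional centers.

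**Mathematics subject classification:** 90B80, 90C27, 90C29, 90C31, 68W25.

**Keywords and phrases:** Center location problem, stability radius, perturbation of edge lengths, Hölder norm, robust optimization, approximation algorithm, multicriteria problem.

## 1 Introduction

Emergency facilities are sited once, while the travel times on which the choice was based keep changing. Postoptimal analysis measures how large a change a chosen solution can bear (see, e.g., [2, 3]). For the multicriteria center location problem, Emelichev, Girlich and Karelkina [1] characterized the Pareto and lexicographic optima that survive all sufficiently small perturbations of the cost matrix.

Such criteria test a location that is already known, and the examples in [1] show that every optimum may fail the test. A planner needs to know which location withstands the largest perturbations, and how to find it. We study this question when the property to be preserved is a *service level*: every consumer must stay within a prescribed distance of some center. Radii of this type have been maximized in assembly line balancing (see, e.g., [4]). We perturb the edge lengths of the road network, so one delay may affect many distances, and consumers may change both route and center.

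Two extreme cases are classical. If edge lengths vary in independent intervals, only the upper endpoints matter and the ordinary $p$-center problem results. It can be approximated within factor 2 [5, 6], also with consumer weights [9], and no better unless P = NP [7]. With restricted sites the factor is 3 [8]. If nominal lengths vanish and the sum of the delays is bounded, one obtains source location with uniform connectivity demands, which is exactly solvable [10, 11].

Much less is known between these cases. Two-stage robust center problems have been treated by integer programming (see, e.g., [12, 13]). The exact algorithms of [14] assume that the instance is stable. Chakrabarty, Conroy and Sarkar [15] obtained factor 3 for two scenarios and showed that three arbitrary scenarios admit no finite factor unless P = NP. Replacing each distance by its worst value may lose a factor of order $p$ (Example 1), while submodular covering as in [16] multiplies the number of centers by a logarithm. We know of no earlier constant factor with exactly $p$ centers for general nominal lengths and an $l_1$ or $l_2$ ball of perturbations.

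The present work shows that, if every consumer is a site, the approximation threshold remains 2 under all separable convex budgets (Theorem 1). For arbitrary sites we obtain factor 7.2, again with $p$ centers (Theorem 2). For $s$ unrelated criteria the factor 7.2 is achieved with $\lceil p\ln s\rceil+2p$ centers (Theorem 3), and the leading term is optimal unless P = NP. If every consumer is a site and the criteria differ only in consumer weights, then $(1+\eta)p$ centers give factor $30/\eta$ for any $s$ (Theorem 4). All algorithms assume computable budgets in the sense of Section 2.

Several tools are borrowed. Budgeted lengthening of shortest paths goes back to Fulkerson and Harding [17], and submodularity of capacity to Choquet [18]. Our zones extend the balls of [6] and the deficient sets of [11]. Functions with disjoint supports and small total energy occur in optimal partition problems [19]. The main new step is Lemma 1. It gives a quantity that increases when a center is inserted, even if earlier centers must then be removed.

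## 2 Basic definitions and notations

Let $G=(V,E)$ be a finite undirected graph with nominal edge lengths $a_e\ge0$. Let $I\subseteq V$ be the set of sites and $J\subseteq V$ the set of consumers, both nonempty. As in [1], nonempty sets of sites are called *trajectories*. For an integer $p\ge1$ put $T=\{t\subseteq I:1\le|t|\le p\}$. We write $N_s=\{1,\dots,s\}$ and $x^+=\max\{x,0\}$.

A perturbation is a vector $\delta\in\mathbb R_+^E$. Shortening an edge cannot violate a service level, so negative entries are not needed. Let $d_\delta(v,X)$ be the distance from $v$ to $X\subseteq V$ under the lengths $a_e+\delta_e$. It is infinite if there is no path. The center criterion is
$$f(t,\delta)=\max_{j\in J}d_\delta(j,t).$$

A *budget* is a family of convex lower semicontinuous functions $c_e:[0,\infty)\to[0,\infty]$ with $c_e(0)=0$. It defines the set of perturbations
$$\Omega=\Big\{\delta\in\mathbb R_+^E:\ \sum_{e\in E}c_e(\delta_e)\le1\Big\}.$$
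This covers the nonnegative parts of the balls $\|\delta\|_q\le\varepsilon$ for $1\le q\le\infty$, of axis-parallel ellipsoids and of boxes. It also covers the polytopes $\{0\le\delta_e\le u_e,\ \sum_e\delta_e/u_e\le\Gamma\}$ of [22]. Put
$$g(v,X)=\sup_{\delta\in\Omega}d_\delta(v,X),\qquad F(t)=\max_{j\in J}g(j,t)=\sup_{\delta\in\Omega}f(t,\delta).$$

The *stability radius of $t$ at service level $r$* is
$$\rho_q(t,r)=\sup\{\varepsilon>0:\ f(t,\delta)\le r\text{ whenever }\|\delta\|_q\le\varepsilon\},$$
where $\sup\emptyset=0$.

A set $W\subseteq V$ is an *$r$-zone* if $g(u,V\setminus W)\ge r$ for some consumer $u\in W$. Every trajectory $t$ with $F(t)<r$ meets every $r$-zone.

We consider two vector criteria $(F_1,\dots,F_s)$.

- *Unrelated criteria.* The sets $V$ and $I$ are common. Each $k\in N_s$ has its own edges, lengths, consumers and budget, and $F_k$ is the corresponding function $F$.
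- *Weight criteria.* The network and the budget are common. Numbers $\lambda_{jk}\ge0$ are given, and $F_k(t)=\max_{j\in J}\lambda_{jk}\,g(j,t)$, where $0\cdot\infty=0$.

In all statements about algorithms the data are rational and the budgets are *computable*. This means that for rational $x$ the value $c_e(x)$ is rational or infinite and can be found in polynomial time. Hölder balls with a fixed $q\in\mathbb N\cup\{\infty\}$ have this property. Throughout, $0<\eta\le1$, and "polynomial" means polynomial in the input length and $1/\eta$. The existence statements do not need computability.

## 3 Properties

Put $w_e(x)=c_e((x-a_e)^+)$. This function is convex, nondecreasing and lower semicontinuous, and $w_e(0)=0$. Hence, for $x,y\ge0$ and $\lambda\ge1$,
$$w_e(x)+w_e(y)\le w_e(x+y),\qquad \lambda w_e(x)\le w_e(\lambda x).\tag{1}$$

Call a length vector $x\in\mathbb R_+^E$ *admissible* if $\sum_ew_e(x_e)\le1$. The admissible vectors are exactly those bounded above by some $a+\delta$ with $\delta\in\Omega$. So $g(v,X)$ is the supremum of the distance from $v$ to $X$ over admissible lengths.

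A *potential* is a function $\varphi:V\to\mathbb R$. For $e=uv$ put $\Delta_e\varphi=|\varphi(u)-\varphi(v)|$. The *price* of $\varphi$ is
$$\Phi(\varphi)=\sum_{e\in E}w_e(\Delta_e\varphi).$$
Replacing $\varphi$ by $(\varphi-h)^+$ or $(h-\varphi)^+$, with $h$ constant, does not increase the price. For $r>0$ define the *capacity*
$$\kappa_r(v,X)=\min\{\Phi(\varphi):\ 0\le\varphi\le r,\ \varphi(v)=r,\ \varphi|_X=0\}.$$
It is infinite if $v\in X$. Otherwise the minimum, possibly infinite, is attained by lower semicontinuity.

**Property 1.** *If $\kappa_r(v,X)\le1$, then $g(v,X)\ge r$. If $\kappa_r(v,X)>1$, then $g(v,X)\le r$.*

*Proof.* In the first case take a minimizing potential $\varphi$. The lengths $\Delta_e\varphi$ are admissible, and under them every path from $v$ to $X$ has length at least $r$.

If $g(v,X)>r$, choose admissible lengths $x$ with $\operatorname{dist}_x(v,X)\ge r$. The potential $\varphi=\min\{r,\operatorname{dist}_x(\cdot,X)\}$ satisfies $\Delta_e\varphi\le x_e$. Thus $\kappa_r(v,X)\le1$. □

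Scaling a potential and using (1) gives the next property.

**Property 2.** *If $\lambda\ge1$, then $\kappa_{\lambda r}(v,X)\ge\lambda\kappa_r(v,X)$.*

**Property 3.** *The functions $X\mapsto\kappa_r(v,X)$ and $X\mapsto\min\{1,\kappa_r(v,X)\}$ vanish at $\emptyset$, are nondecreasing and are submodular. In particular they are subadditive.*

*Proof.* Only submodularity needs proof, and we may assume $v\notin X\cup Y$. Let $\varphi,\psi$ be minimizers for $X,Y$. Then $\min\{\varphi,\psi\}$ is feasible for $X\cup Y$, and $\max\{\varphi,\psi\}$ is feasible for $X\cap Y$.

Along any edge, the signed differences of these two potentials lie between those of $\varphi$ and $\psi$ and have the same sum. Convexity of $z\mapsto w_e(|z|)$ gives
$$\Phi(\min\{\varphi,\psi\})+\Phi(\max\{\varphi,\psi\})\le\Phi(\varphi)+\Phi(\psi).$$
Truncation at 1 preserves submodularity of a nondecreasing function. □

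The triangle inequality, applied for each fixed perturbation, gives the following.

**Property 4.** *For nonempty $S$, $\ g(v,t)\le g(v,S)+\max_{u\in S}g(u,t)$.*

For $\tau>0$ let $\tilde w_e$ be the piecewise linear interpolation of $w_e$ at the multiples of $\tau$. It is taken to be infinite beyond the last multiple at which $w_e$ is finite, if there is a last one. The functions $\tilde w_e$, with zero nominal lengths, form a budget. We call it the *$\tau$-discretization* and mark its quantities by a tilde.

**Property 5.** *We have $\Phi\le\tilde\Phi$ and $\tilde g\le g\le\tilde g+|V|\tau$. For a computable budget, $\tilde\kappa_r(v,X)$ can be found in time polynomial in the input length and $r/\tau$, together with a minimizer if it is finite.*

*Proof.* Convexity gives $w_e\le\tilde w_e$, hence $\Phi\le\tilde\Phi$ and $\tilde g\le g$. Rounding admissible lengths down to multiples of $\tau$ makes them admissible for the discretization. This shortens any simple path by at most $|V|\tau$.

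Each $\tilde w_e$ has at most $\lceil r/\tau\rceil$ linear pieces on $[0,r]$. So $\tilde\kappa_r(v,X)$ is the value of a linear program of the stated size. □

The *greedy algorithm* for a set function starts from $\emptyset$ and repeatedly adds an element of largest increment. We use its classical estimate.

**Property 6** [20]. *Let $y$ be a finite nondecreasing submodular function with $y(\emptyset)=0$, and let $X_n$ be the greedy set after $n$ steps. For every nonempty set $Y$,*
$$y(X_n)\ge\big(1-\exp(-n/|Y|)\big)\,y(Y).$$

## 4 Lemmas

An *$r$-system* with set of *roots* $S\subseteq J$ is a family of potentials $(\varphi_u)_{u\in S}$ such that
$$0\le\varphi_u\le r,\qquad\varphi_u(u)=r,\qquad\Phi(\varphi_u)<1,$$
and whose supports $W_u=\{x\in V:\varphi_u(x)>0\}$ are pairwise disjoint. By Property 1 each $W_u$ is an $r$-zone. The *value* of the system is
$$\sum_{u\in S}\big(1-\Phi(\varphi_u)\big).$$
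It lies between $0$ and $|J|$. The system *avoids* a set $Z\subseteq V$ if all its potentials vanish on $Z$.

**Lemma 1.** *Let an $r$-system with roots $S$ avoid $Z$, and let a consumer $v$ satisfy $\kappa_{2r}(v,S\cup Z)<1$. Then there is an $r$-system avoiding $Z$, with roots in $S\cup\{v\}$, whose value is larger by at least $1-\kappa_{2r}(v,S\cup Z)$.*

*Proof.* Since the capacity is finite, $v\notin S\cup Z$. Let $\psi$ attain it. Put
$$\varphi'_v=(\psi-r)^+,\qquad\chi=(r-\psi)^+,\qquad\varphi'_u=\min\{\varphi_u,\chi\}\quad(u\in S).$$
Thus the upper half of $\psi$ becomes the new potential, and the lower half is used to make room for it.

We have $\varphi'_v(v)=r$. For $u\in S$ we have $\chi(u)=r$, so $\varphi'_u(u)=r$. All the primed potentials take values in $[0,r]$ and vanish on $Z$. Their supports are disjoint, because $\varphi'_u\le\varphi_u$ and $\chi$ vanishes wherever $\varphi'_v$ is positive.

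Fix an edge $e$. The functions $\varphi'_v$ and $r-\chi$ are nondecreasing functions of $\psi$, and their sum is $\psi$. Hence $\Delta_e\varphi'_v+\Delta_e\chi=\Delta_e\psi$. By (1),
$$w_e(\Delta_e\varphi'_v)+w_e(\Delta_e\chi)\le w_e(\Delta_e\psi).\tag{2}$$

For $u\in S$ there are two possible cases.

*Case 1.* The potential $\varphi_u$ vanishes at an end of $e$. Since $0\le\varphi'_u\le\varphi_u$, we get $\Delta_e\varphi'_u\le\Delta_e\varphi_u$.

*Case 2.* The potential $\varphi_u$ is positive at both ends of $e$. We have $\Delta_e\varphi'_u\le\max\{\Delta_e\varphi_u,\Delta_e\chi\}$, and so
$$w_e(\Delta_e\varphi'_u)\le w_e(\Delta_e\varphi_u)+w_e(\Delta_e\chi).$$

As the supports are disjoint, Case 2 occurs for at most one root. Therefore
$$\sum_{u\in S}w_e(\Delta_e\varphi'_u)\le\sum_{u\in S}w_e(\Delta_e\varphi_u)+w_e(\Delta_e\chi).\tag{3}$$
Adding (2) and (3) over all edges gives
$$\sum_{u\in S\cup\{v\}}\Phi(\varphi'_u)\le\sum_{u\in S}\Phi(\varphi_u)+\Phi(\psi).$$
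So $\sum_{u\in S\cup\{v\}}(1-\Phi(\varphi'_u))$ exceeds the old value by at least $1-\Phi(\psi)$.

Finally, discard every potential whose price is at least 1. This removes only nonpositive terms from the sum and leaves an $r$-system. □

**Lemma 2.** *For any $J'\subseteq J$, $Z\subseteq V$, $r>0$ and $\eta$, there is an $r$-system avoiding $Z$ with roots $S\subseteq J'$ such that*
$$g(v,S\cup Z)\le(2+\eta)r\qquad\text{for all }v\in J'.\tag{4}$$
*For a computable budget it can be found in polynomial time.*

*Proof.* Start with the empty system. While some $v\in J'$ has $\kappa_{2r}(v,S\cup Z)\le2/(2+\eta)$, apply Lemma 1. Each step raises the value by at least $\eta/(2+\eta)$, so there are at most $3|J|/\eta$ steps. At the end, Property 2 gives $\kappa_{(2+\eta)r}(v,S\cup Z)>1$ for all $v\in J'$. Property 1 yields (4).

For the algorithm, run this process with $\eta/2$ on the $\tau$-discretization, where $\tau=\eta r/(2|V|)$. By Property 5 the result is an $r$-system for the original budget and satisfies (4).

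The linear programs depend on earlier steps only through the set $S$. Every stored value is a minimum of numbers $(\psi(x)-r)^+$ or $(r-\psi(x))^+$, where the $\psi$ are solutions of these programs. Hence all numbers have polynomial length. □

The next lemma is needed when the roots are not sites.

**Lemma 3.** *Let $u$ be a root of a $2r$-system. For $X\subseteq I$ put*
$$y_u(X)=\min\{1,\kappa_{2r}(u,X\cap W_u)\}.$$

*(i) If $F(t^*)<r$, then $y_u(t^*)=1$, and the greedy algorithm for $y_u$ exceeds $0.63$ within $|t^*\cap W_u|$ steps.*

*(ii) If $y_u(t)>0.63$, then $g(u,t)\le3.18r$.*

*Proof.* (i) Properties 1 and 2 give $\kappa_{2r}(u,t^*)>2$. The potential $\varphi_u$ shows that $\kappa_{2r}(u,t^*\setminus W_u)<1$. By subadditivity, $\kappa_{2r}(u,t^*\cap W_u)>1$. Now apply Property 6 with $Y=t^*\cap W_u$, noting that $1-\exp(-1)>0.63$.

(ii) By monotonicity and Property 2, $\kappa_{3.18r}(u,t)>1.59\cdot0.63>1$. Apply Property 1. □

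The last lemma compares systems of different heights.

**Lemma 4.** *Let $K>2$. For each $l$ in a finite set of integers, let a $K2^l$-system with roots $S_l$ be given that avoids $\bigcup_{l'<l}S_{l'}$. Suppose that $g(u,t^*)<2^l$ for all $l$ and all $u\in S_l$. Then*
$$\sum_l|S_l|\le\frac{K+2}{K-2}\,|t^*|.$$

*Proof.* For $u\in S_l$ put
$$U_u=\{x:\varphi_u(x)>K2^{l-1}\},\qquad z_u(X)=\min\{1,\kappa_{2^l}(u,X)\}.$$
By Property 1, $z_u(t^*)=1$. The potential $(\varphi_u-K2^{l-1})^+$ shows that $\kappa_{K2^{l-1}}(u,V\setminus U_u)<1$. Hence $z_u(V\setminus U_u)\le2/K$ by Property 2. Subadditivity gives
$$\sum_{i\in t^*\cap U_u}z_u(\{i\})\ge1-2/K.\tag{5}$$

Fix $i\in t^*$ belonging to at least one set $U_u$. For each $l$ there is at most one $u\in S_l$ with $i\in U_u$. Let $v\in S_m$ be such a root with $m$ largest.

If $u\in S_l$ and $l<m$, then $\varphi_v(u)=0$. So the potential $(K2^{m-1}-\varphi_v)^+$ shows that $\kappa_{K2^{m-1}}(u,\{i\})<1$. By Property 2, $z_u(\{i\})\le(2/K)2^{l-m}$. Since $z_v(\{i\})\le1$,
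$$\sum_{u:\ i\in U_u}z_u(\{i\})\le1+2/K.\tag{6}$$
Sum (5) over all roots, sum (6) over $i\in t^*$, and compare. □

## 5 Theorems

**Theorem 1.** *Let $J\subseteq I$. For every budget and every $r>0$, at least one of the following holds.*

*(i) There is $t\in T$ with $F(t)\le2r$.*

*(ii) There are $p+1$ pairwise disjoint $r$-zones, and hence $F(t)\ge r$ for all $t\in T$.*

*For a computable budget, a polynomial algorithm finds either $t\in T$ with $F(t)\le(2+\eta)r$ or zones as in (ii).*

*Proof.* Apply Lemma 2 with $J'=J$ and $Z=\emptyset$. By (4) the set of roots $S$ is nonempty. If $|S|>p$, the supports give (ii). Otherwise $S\in T$ and $F(S)\le(2+\eta)r$. This proves the algorithmic statement.

If (ii) is false, the second case occurs for every $\eta$. Since $T$ is finite, (i) follows. □

**Theorem 2.** *For arbitrary $I$ and $J$, a computable budget and $r>0$, a polynomial algorithm either finds $t\in T$ with $F(t)\le7.2r$, or correctly reports that $F(t)\ge r$ for all $t\in T$.*

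*Proof.* Pass to the $\tau$-discretization with $\tau=0.01r/|V|$. All capacities below refer to it, so they can be computed by Property 5. Lemma 2 with $\eta=0.005$ gives a $2r$-system with roots $S$ such that $\tilde g(j,S)\le4.01r$ for all $j\in J$.

For each root $u$, run the greedy algorithm for the function $y_u$ of Lemma 3 until its value exceeds $0.63$. Call the resulting set $t_u$. Give the negative answer if some run never exceeds $0.63$, or if the inequality
$$\sum_{u\in S}|t_u|\le p\tag{7}$$
fails. Otherwise return $t=\bigcup_ut_u$.

Suppose that $F(t^*)<r$ for some $t^*\in T$. Then $\tilde F(t^*)<r$. By Lemma 3(i) all runs succeed and $|t_u|\le|t^*\cap W_u|$. The supports are disjoint, so (7) holds. Hence a negative answer is always correct.

By Lemma 3(ii) and Properties 4 and 5, every trajectory $t$ satisfies
$$\big(\forall u\in S\quad y_u(t)>0.63\big)\ \Longrightarrow\ F(t)\le(4.01+3.18+0.01)r=7.2r.\tag{8}$$
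This applies to the returned trajectory. □

The next proof covers several submodular requirements at once and then repairs the failures. A related logarithmic bound for sparse families of submodular constraints is given in [21].

**Theorem 3.** *Let $F_1,\dots,F_s$ be unrelated criteria with computable budgets, and let $r_1,\dots,r_s>0$. A polynomial algorithm either finds a trajectory $t$ with*
$$|t|\le\lceil p\ln s\rceil+2p,\qquad F_k(t)\le7.2r_k\quad(k\in N_s),$$
*or correctly reports that no $t^*\in T$ satisfies $F_k(t^*)<r_k$ for all $k\in N_s$.*

*Proof.* Run the algorithm of Theorem 2 for each criterion. If any run gives the negative answer, do the same. Otherwise let $R$ be the disjoint union of the $s$ sets of roots. Each $u\in R$ has a function $y_u$ and a set $t_u$. Put
$$y(X)=\sum_{u\in R}|t_u|\,y_u(X),\qquad M=\sum_{u\in R}|t_u|.$$
The function $y$ is nondecreasing and submodular, and $M\le sp$ by (7).

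Let $X$ be the greedy set for $y$ after $\lceil p\ln s\rceil+p$ steps, stopping earlier if all sites are chosen. Put
$$B=\{u\in R:\ y_u(X)\le0.63\},\qquad t=X\cup\bigcup_{u\in B}t_u.$$
By (8), $F_k(t)\le7.2r_k$ for all $k$. Return $t$ if it satisfies the stated size bound, and give the negative answer otherwise.

Suppose that $t^*$ exists. Then $y(t^*)=M$ by Lemma 3(i). Property 6 gives
$$0.37\sum_{u\in B}|t_u|\le M-y(X)\le M\exp(-\ln s-1)\le p\exp(-1)<0.37p.$$
Hence $|t|\le|X|+p$, and the size bound holds. □

In the last theorem consumers are processed in order of increasing tolerance, as in Plesník's algorithm [9] for the unperturbed problem.

**Theorem 4.** *Let $J\subseteq I$, let $F_1,\dots,F_s$ be weight criteria with a computable budget, and let $r_1,\dots,r_s>0$. A polynomial algorithm either finds a trajectory $t$ with*
$$|t|\le(1+\eta)p,\qquad F_k(t)\le\frac{30}{\eta}\,r_k\quad(k\in N_s),$$
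*or correctly reports that no $t^*\in T$ satisfies $F_k(t^*)<r_k$ for all $k\in N_s$.*

*Proof.* Discard the consumers whose weights are all zero. If none remain, any $t\in T$ will do. For the others put
$$b_j=\min\{r_k/\lambda_{jk}:\lambda_{jk}>0\},\qquad J_l=\{j:\ 2^{l-1}<b_j\le2^l\}.$$

Let $K=2+4/\eta$. Process the nonempty sets $J_l$ in order of increasing $l$. For each, apply Lemma 2 with $J'=J_l$, height $K2^l$, accuracy $1/2$, and $Z$ equal to the set of all earlier roots. Let $t$ be the set of all roots obtained. For $j\in J_l$,
$$g(j,t)\le2.5K2^l\le5Kb_j\le30b_j/\eta.$$
This gives the bounds on $F_k(t)$. Return $t$ if $|t|\le(1+\eta)p$, and give the negative answer otherwise.

If $t^*$ exists, then $g(j,t^*)<b_j\le2^l$ for all $j\in J_l$. Lemma 4 gives $|t|\le p(K+2)/(K-2)=(1+\eta)p$. □

## 6 Corollaries

Put $\alpha=2$ if $J\subseteq I$, and $\alpha=7.2$ otherwise. By *the basic algorithm* we mean that of Theorem 1 or Theorem 2, respectively.

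**Corollary 1.** *Let $G$ be connected with positive integer lengths. Let the budget be computable, and let a number $D$ bounding all coordinates of $\Omega$ be given. Then one can find in polynomial time $t\in T$ with*
$$F(t)\le(\alpha+\eta)\min_{t^*\in T}F(t^*).$$

*Proof.* If $J\in T$, return $J$. Otherwise the minimum $F^*$ lies between $1$ and $\sum_e(a_e+D)$. Put $\xi=\eta/15$. Run the basic algorithm, with accuracy $\xi$, for $r=(1+\xi)^i$, $i=0,1,\dots$, until it returns a trajectory. It must do so once $r>F^*$. Hence the final $r$ is at most $(1+\xi)F^*$, which gives the bound. □

**Corollary 2.** *Fix $q\in\mathbb N\cup\{\infty\}$. For any $r>0$ one can find in polynomial time $t\in T$ with*
$$\rho_q\big(t,(\alpha+\eta)r\big)\ \ge\ \max_{t^*\in T}\rho_q(t^*,r).$$

*Proof.* If $J\in T$, return $J$. Otherwise let $t^*$ attain the maximum $\rho^*$. Adding more than $r$ to every edge violates the service level, so $\rho^*\le r|E|$.

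Put $\xi=\eta/15$ and $\varepsilon_i=(1+\xi)^i\xi r/|V|$, from $i=0$ up to the first term that is at least $r|E|$. For each ball of radius $\varepsilon_i$, run the basic algorithm at level $(1+2\xi)r$ with accuracy $\xi$. Return the trajectory from the successful run with the largest $\varepsilon_i$, or any member of $T$ if no run succeeds.

If $\rho^*=0$ there is nothing to prove, so let $\rho^*>0$. Write $F^\varepsilon$ for the function $F$ of the ball of radius $\varepsilon$. Then
$$F^\varepsilon\le F^0+|V|\varepsilon,\qquad F^{(1+\xi)\varepsilon}\le(1+\xi)F^\varepsilon.$$
The second inequality holds because $a+(1+\xi)\delta\le(1+\xi)(a+\delta)$.

Let $i$ be the least index with $\varepsilon_i\ge\rho^*$. The first inequality if $i=0$, or the second if $i>0$, gives $F^{\varepsilon_i}(t^*)\le(1+\xi)r$. So run $i$ succeeds. The returned trajectory therefore satisfies
$$F^\varepsilon(t)\le(\alpha+\eta)r$$
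for some $\varepsilon\ge\rho^*$. Here we used $(2+\xi)(1+2\xi)\le2+\eta$ and $7.2(1+2\xi)\le7.2+\eta$. □

**Corollary 3.** *Fix $s$, and let each of $s$ unrelated criteria satisfy the assumptions of Corollary 1. In polynomial time one can list trajectories of size at most $\lceil p\ln s\rceil+2p$ with the following property. For every $t^*\in T$, in particular for every Pareto or lexicographic optimum of $(F_1,\dots,F_s)$, some listed $t$ satisfies $F_k(t)\le(7.2+\eta)F_k(t^*)$ for all $k\in N_s$.*

*Proof.* Apply Theorem 3 to all vectors whose coordinates are $1/8$ or powers $(1+\eta/15)^i$, $i\ge0$, up to the first power exceeding the corresponding bound $\sum_e(a_e+D)$.

If $F_k(t^*)\ge1$, take for $r_k$ the least power exceeding it. If $F_k(t^*)=0$, take $r_k=1/8$. In that case $F_k(t)<1$, which forces $F_k(t)=0$. □

The matching lower bounds follow from known reductions for unperturbed problems [7, 15].

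**Corollary 4.** *Assume P $\ne$ NP.*

*(i) The constant $2$ in Corollaries 1 and 2 cannot be decreased, even for $I=J=V$. In Corollary 2 this remains so if the output is only required to have a positive radius whenever the maximum is positive.*

*(ii) For fixed $\xi>0$, the size bound in Theorem 3 cannot be replaced by $(1-\xi)p\ln s$, even if $7.2$ is replaced by any other constant.*

*Proof.* (i) For Corollary 1 take $\Omega=\{0\}$ and use [7]. For Corollary 2 let $1\le\beta<2$, and take unit lengths and a rational $r\in(1,2/\beta)$. A dominating set has radius at least $r-1$ at level $r$. Any other set has radius $0$ at level $\beta r$. So factor $\beta$ would decide whether a dominating set of size at most $p$ exists.

(ii) Let $\beta\ge1$ be an integer. Given a set cover instance on $N_s$, take its sets as sites and add one consumer. In criterion $k$, join the consumer to each site by an edge of length $1$ if the set contains $k$, and of length $3\beta$ otherwise. Take $\Omega=\{0\}$ and $r_k=2$.

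The conditions $F_k(t)<r_k$ and $F_k(t)\le\beta r_k$ both mean that $t$ covers $k$. Trying all $p$ would approximate set cover within $(1-\xi)\ln s$, which is NP-hard [23]. □

We do not claim that 7.2 is optimal; the lower bound inherited from [8] is 3. We also leave open whether a constant factor is possible without additional centers for weight criteria or for two unrelated criteria.

## 7 Examples

The first example shows that nominal optima may differ greatly in stability, and why centers must sometimes be removed.

**Example 1.** Let $G$ be a star with $p$ leaves and unit lengths, let $I=J=V$, and let $\|\delta\|_1\le\varepsilon$. All trajectories of size $p$ have nominal value 1. Let $t^1$ be the set of leaves, and let $t^2$ be a trajectory of size $p$ containing the hub. Then, for $r>1$,
$$F(t^1)=1+\varepsilon/p,\qquad F(t^2)=1+\varepsilon,$$
$$\rho_1(t^1,r)=p(r-1),\qquad\rho_1(t^2,r)=r-1.$$

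If each pairwise distance is replaced by its worst value, both trajectories receive the value $1+\varepsilon$. That reduction may therefore lose a factor tending to $p$ as $\varepsilon\to\infty$. So does any procedure that starts from the hub and only adds centers.

Now take $p=8$, $\varepsilon=4$, $r=2$ and $\eta=1/2$, and start the process of Lemma 2 at the hub. Its potential can be taken identically equal to 2, with price 0. Each leaf then has capacity $3/4$, attained by the potential equal to 4 at that leaf and 0 elsewhere.

Inserting a leaf creates a potential of price $1/4$ and raises the price of the hub's potential by $1/4$. After four insertions the hub is discarded. Its capacity is then 3, so it does not return. The process ends with $t^1$. Here $F(t^1)=1.5$, whereas $F(t^2)=5$.

The next example shows that the alternative in Theorem 1 is sharp without any complexity assumption.

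**Example 2.** Let $G$ be a cycle of four unit edges, with $I=J=V$, $p=1$ and $\Omega=\{0\}$. For any $r>1$, each $r$-zone contains a vertex and both its neighbours. So no two $r$-zones are disjoint. Yet $F(t)=2$ for every $t\in T$. Letting $r\to1$ shows that the factor 2 cannot be decreased.

The last example describes the case of zero nominal lengths.

**Example 3.** Let $G$ be connected, $J\subseteq I$, $a_e=0$ and $b_e>0$.

If $c_e(x)=b_ex$, then $1/g(v,t)$ is the least weight of a cut separating $v$ from $t$. This is the source location problem of [10, 11], for which exact algorithms are available.

If $c_e(x)=b_ex^2$, then Dirichlet's principle shows that $g(v,t)^2$ is the effective resistance between $v$ and the grounded set $t$, with conductances $b_e$. Theorem 1 then gives the following alternative for every $R>0$. Either at most $p$ vertices can be grounded so that every consumer has resistance at most $4R$ to the ground, or there are $p+1$ disjoint sets, each containing a consumer with resistance at least $R$ to the complement of that set.

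## References

[1] EMELICHEV V., GIRLICH E., KARELKINA O. *Postoptimal analysis of multicriteria combinatorial center location problem.* Bul. Acad. Ştiinţe Repub. Mold. Mat., 2009, No. 3, 13–29.

[2] SOTSKOV YU. N., LEONTEV V. K., GORDEEV E. N. *Some concepts of stability analysis in combinatorial optimization.* Discrete Appl. Math., 1995, **58**, 169–190.

[3] EMELICHEV V. A., GIRLICH E., NIKULIN YU. V., PODKOPAEV D. P. *Stability and regularization of vector problems of integer linear programming.* Optimization, 2002, **51**, 645–676.

[4] ROSSI A., GUREVSKY E., BATTAÏA O., DOLGUI A. *Maximizing the robustness for simple assembly lines with fixed cycle time and limited number of workstations.* Discrete Appl. Math., 2016, **208**, 123–136.

[5] GONZALEZ T. F. *Clustering to minimize the maximum intercluster distance.* Theoret. Comput. Sci., 1985, **38**, 293–306.

[6] HOCHBAUM D. S., SHMOYS D. B. *A best possible heuristic for the k-center problem.* Math. Oper. Res., 1985, **10**, 180–184.

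[7] HSU W.-L., NEMHAUSER G. L. *Easy and hard bottleneck location problems.* Discrete Appl. Math., 1979, **1**, 209–215.

[8] HOCHBAUM D. S., SHMOYS D. B. *A unified approach to approximation algorithms for bottleneck problems.* J. ACM, 1986, **33**, 533–550.

[9] PLESNÍK J. *A heuristic for the p-center problem in graphs.* Discrete Appl. Math., 1987, **17**, 263–268.

[10] TAMURA H., SENGOKU M., SHINODA S., ABE T. *Some covering problems in location theory on flow networks.* IEICE Trans. Fundamentals, 1992, **E75-A**, 678–683.

[11] ARATA K., IWATA S., MAKINO K., FUJISHIGE S. *Locating sources to meet flow demands in undirected networks.* J. Algorithms, 2002, **42**, 54–68.

[12] DU B., ZHOU H., LEUS R. *A two-stage robust model for a reliable p-center facility location problem.* Appl. Math. Model., 2020, **77**, 99–114.

[13] DURAN-MATELUNA C., ALES Z., ELLOUMI S., JORQUERA-BRAVO N. *Robust MILP formulations for the two-stage weighted vertex p-center problem.* Comput. Oper. Res., 2023, **159**, 106334.

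[14] BALCAN M.-F., HAGHTALAB N., WHITE C. *k-center clustering under perturbation resilience.* arXiv:1505.03924.

[15] CHAKRABARTY D., CONROY J., SARKAR A. *Clustering in varying metrics.* arXiv:2510.07860, 2025.

[16] KRAUSE A., MCMAHAN H. B., GUESTRIN C., GUPTA A. *Robust submodular observation selection.* J. Mach. Learn. Res., 2008, **9**, 2761–2801.

[17] FULKERSON D. R., HARDING G. C. *Maximizing the minimum source-sink path subject to a budget constraint.* Math. Programming, 1977, **13**, 116–118.

[18] CHOQUET G. *Theory of capacities.* Ann. Inst. Fourier, 1954, **5**, 131–295.

[19] CAFFARELLI L. A., LIN F. H. *An optimal partition problem for eigenvalues.* J. Sci. Comput., 2007, **31**, 5–18.

[20] NEMHAUSER G. L., WOLSEY L. A., FISHER M. L. *An analysis of approximations for maximizing submodular set functions I.* Math. Programming, 1978, **14**, 265–294.

[21] CHEKURI C., INAMDAR T., QUANRUD K., VARADARAJAN K., ZHANG Z. *Algorithms for covering multiple submodular constraints and applications.* J. Comb. Optim., 2022, **44**, 979–1010.

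[22] BERTSIMAS D., SIM M. *The price of robustness.* Oper. Res., 2004, **52**, 35–53.

[23] DINUR I., STEURER D. *Analytical approach to parallel repetition.* Proc. 46th ACM Symposium on Theory of Computing, 2014, 624–633.
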